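# When Extended LOBPCG Finds the Smallest Eigenvalue: A Counterexample and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen and Liang's local estimates for extended LOBPCG assume that the initial Rayleigh quotient lies below the second eigenvalue. We determine how far this hypothesis can be relaxed, in exact arithmetic and without preconditioning. For block size one, every Krylov degree $m_e\ge2$ and every history length $m_h\ge2$, we construct matrices of order $m_e+4$ on which the method reaches the *second* eigenvector in three steps and stays there. The initial angle to the first eigenvector is arbitrarily small, and the initial Rayleigh quotient exceeds the second eigenvalue by an arbitrarily small fraction of the gap. The condition number $\kappa$ of these examples is optimal up to an absolute constant. In particular, for large $\kappa$, the largest initial angle that guarantees convergence has order $m_e/\sqrt\kappa$. If instead $m_e=1$ or $m_h\le1$, the single-vector method converges to the smallest eigenvalue from every initial angle below $\pi/2$, with an explicit gap-free bound.

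**Keywords.** Extreme eigenvalue, global convergence, misconvergence, LOBPCG

**AMS subject classifications.** 65F15

## 1 Introduction

Let $A$ be Hermitian, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $u_1,\dots,u_n$. Since $\lambda_1$ is the minimum of the Rayleigh quotient $\rho(x)=x^{H}Ax/x^{H}x$, it can be computed by descent methods. Steepest descent minimizes $\rho$ over the span of the current iterate and its residual. Knyazev's LOBPCG [7] adds the previous iterate. The extended method $\mathrm{LOCG}(n_b,m_e,m_h)$ of Shen and Liang [13] uses blocks of $n_b$ vectors, a Krylov subspace of degree $m_e$, and $m_h$ previous iterates.

Every eigenvector is a stationary point of $\rho$, so descent does not by itself identify the limit. Earlier results are of three kinds.

- **Convergence to some eigenvalue.** This is proved for Davidson's method in [4] and for $\mathrm{LOCG}(1,m_e,1)$ in [2, Theorem 2.1].
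- **Local rates.** The single-vector estimates in [2, 8] and [13, Theorems 3.1–3.4] apply once $\rho<\lambda_2$, which excludes a wrong limit from the outset.
- **Convergence to the wanted eigenvalue.** For restarted Lanczos, that is, $\mathrm{LOCG}(1,m_e,0)$, Karush [6] showed that $u_1^{H}x_0\ne0$ suffices. Sorensen [14] and Aishima [1] treat restarts that keep several Ritz vectors.

The last assertion of [13, Theorem 2.1] claims a guarantee of the third kind for all $(n_b,m_e,m_h)$. Its proof refers to [2], whose theorem is of the first kind.

In this paper, we show that without preconditioning this assertion holds exactly when

$$n_b=1\quad\text{and}\quad\min\{m_e,m_h\}\le1 .$$

Our main result is the counterexample for $n_b=1$ and $m_e,m_h\ge2$ (Theorem 3.3), together with its optimality (Theorem 3.4). It shows that the hypothesis $\rho(x_0)<\lambda_2$ cannot be relaxed uniformly over all matrices, even for initial vectors arbitrarily close to $u_1$. Theorem 3.2 shows that one historical term is harmless at every Krylov degree. The cases $m_e=1$ and $n_b\ge2$ have short proofs and complete the classification.

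The failure differs from the familiar misconvergence of the Lanczos method [11], in which a small component along $u_1$ takes time to grow. Here that component is initially almost all of the vector, and the method removes it completely.

Section 2 fixes notation and gives two lemmas. Section 3 states the results and proves the simplest ones. Section 4 gives a small exact example of the mechanism, and Section 5 concludes. The longer proofs are in Appendix A.

## 2 Preliminary

Throughout, arithmetic is exact and the preconditioner is the identity. Write $\mathcal K_m(A,X)=\mathcal R([X,AX,\dots,A^mX])$, where $\mathcal R$ denotes the column space.

> **Algorithm 1: $\mathrm{LOCG}(n_b,m_e,m_h)$** [13], with $n_b,m_e\ge1$ and $m_h\ge0$.
> Choose $X_0$ with $n_b$ orthonormal columns, and set $X_j=0$ for $j<0$. For $k=0,1,\dots$:
> 1. Form $S_k=\mathcal K_{m_e}(A,X_k)+\mathcal R([X_{k-1},\dots,X_{k-m_h}])$.
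> 2. Let $X_{k+1}$ consist of orthonormal Ritz vectors of $A$ on $S_k$ for the $n_b$ smallest Ritz values.

For $n_b=1$ we write $x_k$ for $X_k$, and

$$\rho_k=\rho(x_k),\qquad r_k=Ax_k-\rho_kx_k,\qquad \delta_k=\rho_k-\rho_{k+1}.$$

The angle between $x_k$ and the eigenspace of $\lambda_1$ is $\theta_k$. When $\lambda_1<\lambda_2$, the condition number is $\kappa=(\lambda_n-\lambda_1)/(\lambda_2-\lambda_1)$. We abbreviate $m=m_e$. Table 1 summarizes the results.

| LOCG | Initial angles that guarantee convergence to the wanted eigenvalues | Result |
|---|---|---|
| $(1,m_e,0)$ | all $\theta_0<\pi/2$ | [6] |
| $(1,1,m_h)$ | all $\theta_0<\pi/2$ | Theorem 3.1 |
| $(1,m_e,1)$ | all $\theta_0<\pi/2$ | Theorem 3.2 |
| $(1,m_e,m_h)$, $m_e,m_h\ge2$ | up to order $m_e/\sqrt\kappa$ for large $\kappa$, and no further | Theorems 3.3, 3.4 |
| $(n_b,m_e,m_h)$, $n_b\ge2$ | no positive angle works for all matrices | Proposition 3.5 |

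*Table 1: Guarantees in terms of the initial angle.*

The first lemma is standard.

**Lemma 2.1.** *For $n_b=1$ we have $r_{k+1}\perp S_k$ and $(\lambda_n-\lambda_1)\delta_k\ge\|r_k\|^2$. Hence $\rho_k$ decreases to an eigenvalue.*

*Proof.* The orthogonality is the Ritz condition. If $r_k\ne0$, the Ritz values $t'<t''$ on $\mathcal R([x_k,r_k])\subset S_k$ satisfy $(\rho_k-t')(t''-\rho_k)=\|r_k\|^2$, which gives the inequality. Therefore $r_k\to0$. ∎

All iterates lie in the cyclic subspace generated by $x_0$. If $\theta_0<\pi/2$, we may therefore shift and restrict $A$ so that **$\lambda_1=0$ is simple**. We do so in the proofs of Theorems 3.1 and 3.2.

Let $A^\dagger$ be the Moore–Penrose inverse. For a subspace $V$ with orthogonal projector $P_V$, define

$$V^\circ=V\cap u_1^\perp,\qquad \Phi_t=I-tA^\dagger,\qquad D(V,t)=\|P_Vu_1\|^2\det(\Phi_t|_{V^\circ}).$$

The determinant is that of the Hermitian form in an orthonormal basis, and it is $1$ if $V^\circ=\{0\}$. Positive definiteness of $\Phi_t$ on $V^\circ$ says that the smallest harmonic Ritz value [10] of $A^{\dagger}$-type, $\min_{0\ne v\in V^\circ}\|v\|^2/v^HA^\dagger v$, exceeds $t$.

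**Lemma 2.2.** *Let $x\in V$ be a unit vector, $\rho=\rho(x)$ and $G_x=I-xx^H$. Suppose that $\Phi_\rho$ is positive definite on $V^\circ$. Then $u_1^Hx\ne0$, the eigenvalues $\eta_i$ of the pencil $(\Phi_\rho,G_x)$ on $V^\circ$ lie in $(0,1]$, and*

$$D(V,\rho)=|u_1^Hx|^2\prod_i\eta_i .\tag{2.1}$$

*Consequently, $0<D(V,\rho)\le D(V',\rho)\le|u_1^Hx|^2$ whenever $x\in V'\subset V$.*

*Proof.* For $v\perp u_1$ we have $v=AA^\dagger v$, so Cauchy–Schwarz gives $|x^Hv|^2\le\rho\,v^HA^\dagger v$. Thus $0\prec\Phi_\rho\preceq G_x$ on $V^\circ$, and $x\notin V^\circ$. Formula (2.1) follows from

$$\det(G_x|_{V^\circ})=1-\|P_{V^\circ}x\|^2=|u_1^Hx|^2/\|P_Vu_1\|^2.$$

By interlacing, restriction to a subspace cannot decrease a product of eigenvalues that all lie in $(0,1]$. ∎

## 3 Main results

We first enlarge the history and the Krylov subspace separately, and then together.

### 3.1 More historical terms: $\mathrm{LOCG}(1,1,m_h)$

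**Theorem 3.1.** *Suppose $\lambda_1<\lambda_n$ and $\theta_0<\pi/2$. For every $m_h$, the iterates of $\mathrm{LOCG}(1,1,m_h)$ satisfy*

$$\cos^2\theta_k\ \ge\ \cos^2\theta_0\prod_{j=1}^k\Big(1+\frac{\rho_j-\lambda_1}{2(\lambda_n-\lambda_1)}\Big).\tag{3.1}$$

*Proof.* Let $V_k=\mathcal R([x_k,\dots,x_{k-m_h}])$. We show by induction that $\Phi_{\rho_k}\succ0$ on $V_k^\circ$ and that $D(V_k,\rho_k)$ is at least the right side of (3.1). Lemma 2.2 then gives the theorem. The case $k=0$ is immediate. If $\rho_k=0$, then (3.1) holds at all later indices as well, so assume $\rho_k>0$.

Since $u_1^Hx_k\ne0$, we have $r_k\ne0$. Also $r_k\perp V_k$, so $S_k^\circ=V_k^\circ\oplus\mathcal R(Ax_k)$. For every $v\perp u_1$,

$$v^H\Phi_{\rho_k}Ax_k=v^Hr_k=v^HG_{x_k}Ax_k .$$

Thus $Ax_k$ is orthogonal to $V_k^\circ$ in both forms, and both take the value $\|r_k\|^2$ on it. Hence $\Phi_{\rho_k}\succ0$ on $S_k^\circ$, and (2.1) gives $D(S_k,\rho_k)=D(V_k,\rho_k)$.

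Next, $\Phi_{\rho_{k+1}}=\Phi_{\rho_k}+\delta_kA^\dagger$. All eigenvalues of the pencil $(\Phi_{\rho_{k+1}},\Phi_{\rho_k})$ on $S_k^\circ$ are therefore at least $1$. The test vector $Ax_k$ shows that the largest is at least $1+\delta_k\rho_k/\|r_k\|^2\ge1+\rho_k/\lambda_n$. Since $x_{k+1}\in V_{k+1}\subset S_k$, Lemma 2.2 gives

$$D(V_{k+1},\rho_{k+1})\ge D(S_k,\rho_{k+1})\ge(1+\rho_k/\lambda_n)\,D(V_k,\rho_k).\qquad∎$$

### 3.2 Larger Krylov subspace: $\mathrm{LOCG}(1,m_e,1)$

For $m_e\ge2$, the vectors $A^2x_k,\dots,A^{m_e}x_k$ need not be orthogonal to the history in these forms, and the preceding proof breaks down. With one historical term, a different argument is available. We show that the step is a Lanczos step for the spectral measure of $x_k$ with a point mass subtracted at $\rho_k$, and we track $D$ through the resulting Gauss rule. As in Paige's analysis of the Lanczos method [9], only orthogonality between neighboring iterates is used.

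**Theorem 3.2.** *Suppose $\lambda_1<\lambda_n$ and $\theta_0<\pi/2$. For every $m_e\ge1$ and $m_h\in\{0,1\}$, the iterates of $\mathrm{LOCG}(1,m_e,m_h)$ satisfy (3.1).*

In the cases covered by Theorems 3.1 and 3.2, it follows that for $k\ge1$

$$\theta_k\le\theta_0,\qquad \rho_k-\lambda_1\le\frac{5(\lambda_n-\lambda_1)\ln\sec\theta_0}{k},\qquad \rho_k-\lambda_1\le\|r_k\|\sec\theta_0.\tag{3.2}$$

The second bound uses the monotonicity of $\rho_k$ and $\ln(1+t/2)\ge0.4\,t$ on $[0,1]$. The third follows by projecting $r_k$ onto the eigenspace of $\lambda_1$.

Thus, if $\lambda_1<\lambda_2$, the local hypothesis $\rho_k<\lambda_2$ holds as soon as $k>5\kappa\ln\sec\theta_0$. Moreover, a small residual certifies closeness to the *smallest* eigenvalue.

### 3.3 Both extensions: $\mathrm{LOCG}(1,m_e,m_h)$

Let $0<\epsilon\le1$ and $0<\vartheta\le1/2$. We consider initial vectors with

$$\theta_0\le\vartheta,\qquad \rho_0-\lambda_2\le\epsilon\,(\rho_0-\lambda_1).\tag{3.3}$$

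For $\epsilon=1$, only the angle is restricted. For small $\epsilon$, the local hypothesis $\rho_0<\lambda_2$ is nearly satisfied as well.

**Theorem 3.3.** *There is an absolute constant $C\ge1$ with the following property. For all $m_e\ge2$, $0<\epsilon\le1$ and $0<\vartheta\le1/2$, there are a real diagonal matrix of order $m_e+4$ with distinct eigenvalues and*

$$\kappa\le\frac{C\,m_e^2}{\epsilon\,\vartheta^2},$$

*and a vector $x_0$ satisfying (3.3), such that for every $m_h\ge2$ the iterates of $\mathrm{LOCG}(1,m_e,m_h)$ satisfy, up to scalar factors,*

$$x_k=u_2\qquad\text{for all }k\ge3.$$

*The minimizer at each step is unique up to scaling. The direction of $x_3$ depends continuously on the initial vector near $x_0$.*

All three bounds in (3.2) therefore fail. By the continuity statement, for any residual tolerance there is an open set of initial vectors near $u_1$ whose third iterate passes that tolerance and is close to $u_2$. Step three is the earliest at which $u_1$ can be lost, since the first two steps are covered by Theorem 3.2.

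The construction has two parts. First we find a run in dimension $m_e+3$ in which the vectors spanning $S_2$ become linearly dependent although $u_1\notin S_2$. Then we add one eigenvalue just below $\rho_3$, with a tiny initial component. The combination that previously vanished now isolates the new eigenvector, and the Rayleigh–Ritz procedure selects it.

The next theorem shows that the bound on $\kappa$ has the right order in all three parameters.

**Theorem 3.4.** *Suppose $\lambda_1<\lambda_2$, let $x_0$ satisfy (3.3), and assume*

$$\kappa\le\frac{3\,m_e^2}{4\,\epsilon\,\vartheta^2}.$$

*Then, for every $m_h$, $\mathrm{LOCG}(1,m_e,m_h)$ has $\rho_1<\lambda_2$, and hence $\rho_k\to\lambda_1$.*

Let $\vartheta_*(\kappa)$ be the supremum of the initial angles that guarantee $\rho_k\to\lambda_1$ for all matrices of condition number at most $\kappa$. Taking $\epsilon=1$ in the two theorems gives, for $m_e,m_h\ge2$ and $\kappa\ge4Cm_e^2$,

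$$\frac{\sqrt3}{2}\,\frac{m_e}{\sqrt\kappa}\ \le\ \vartheta_*(\kappa)\ \le\ \sqrt C\,\frac{m_e}{\sqrt\kappa}.$$

In contrast, $\vartheta_*(\kappa)=\pi/2$ when $\min\{m_e,m_h\}\le1$.

### 3.4 More eigenvalues: $\mathrm{LOCG}(n_b,m_e,m_h)$

For blocks, an elementary decoupled example suffices.

**Proposition 3.5.** *For $n_b\ge2$ and any $m_e,m_h$, there are $A$ and $X_0$ such that all principal angles between $X_0$ and $[u_1,\dots,u_{n_b}]$ are arbitrarily small, while $\mathcal R(X_k)=\mathcal R([u_2,\dots,u_{n_b+1}])$ for all $k\ge1$.*

*Proof.* Take $A'=\operatorname{diag}(0,1,\dots,m+1)$ and $y=(1,\zeta,\dots,\zeta)^T$ with $\zeta>0$ small. The space $\mathcal K_m(A',y)$ does not contain the first coordinate vector, so its smallest Ritz value $\mu$ is positive. Adjoin eigenvalues $0<\lambda_2<\dots<\lambda_{n_b+1}<\min\{\mu,1\}$ to $A'$. Let $X_0$ span $y,\ u_2+\zeta u_{n_b+1},\ u_3,\dots,u_{n_b}$. Then

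$$S_0=\mathcal K_m(A',y)\oplus\mathcal R([u_2,\dots,u_{n_b+1}]).$$

The first step selects the second summand, and all later search subspaces lie in $S_0$. ∎

**Corollary 3.6.** *For Algorithm 1, nonsingularity of $[u_1,\dots,u_{n_b}]^HX_0$ implies convergence of the Ritz values to $\lambda_1,\dots,\lambda_{n_b}$ for all Hermitian matrices if and only if $n_b=1$ and $\min\{m_e,m_h\}\le1$.*

## 4 An exact example

The loss of rank behind Theorem 3.3 can be checked by hand for $m_e=2$. Let

$$A=\operatorname{diag}(0,2,4,6,121/17),\qquad \omega(\lambda)=\det(\lambda I-A),\qquad p(\lambda)=(\lambda-3)(\lambda-7).$$

Let the entry of $x_0$ at the eigenvalue $\lambda$ be the positive square root of

$$\frac{\lambda-5}{(\lambda-1)\,p(\lambda)\,\omega'(\lambda)}.$$

We have $p'(3)\omega(3)=2520/17$ and $p'(7)\omega(7)=-840/17$. The residue identities of Appendix A.2 then give $\rho_1=1$ and, up to scaling,

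$$x_1=p(A)x_0,\qquad (A-\rho_2I)x_2=(A-9I)(A-I)(A-5I)^{-1}x_0 .$$

Since $p(\lambda)-12=(\lambda-1)(\lambda-9)$,

$$x_1-12x_0=(A-5I)(A-\rho_2I)x_2 .$$

The five vectors $x_2,Ax_2,A^2x_2,x_1,x_0$ are thus dependent. As polynomials applied to $x_0$, however, they have the distinct degrees $4,5,6,2,0$. The displayed relation is therefore given by a nonzero polynomial that vanishes on the whole spectrum of $A$. On a slightly larger spectrum, such a polynomial acts as a perfect filter for the added eigenvalue.

## 5 Concluding remarks

Without preconditioning, a long history and a large Krylov subspace are each compatible with global convergence of the single-vector method. Used together, they reduce the guaranteed initial angle from $\pi/2$ to order $m_e/\sqrt\kappa$.

The proof of Theorem 3.1 uses only $x_{k+1}\in V_{k+1}\subset S_k$, which suggests a remedy. One can enlarge the search subspace $m_e$ times by the residual of the *current* Ritz vector, as in Davidson's method, instead of by powers of $A$. Then (3.2) holds with any history, at the price of additional small projected eigenproblems.

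Two questions remain. Our exact failure imposes one equation on the initial vector, and we do not know whether the set of initial vectors with a wrong limit can have positive measure when $n_b=1$. We also have not treated general preconditioners, or schemes such as TRPL+K [15] that keep several Ritz vectors together with Krylov vectors and previous iterates.

## Appendix A. Proofs

### A.1 Proof of Theorem 3.2

Put $\xi_k=u_1^Hx_k$ and $D_k=D(\mathcal R([x_k,x_{k-1}]),\rho_k)$, so that $D_0=|\xi_0|^2$. We prove that

$$D_k>0,\quad\rho_{k+1}>0\qquad\Longrightarrow\qquad D_{k+1}\ge(1+e)D_k,\qquad e=\frac{\rho_{k+1}}{2\lambda_n}.\tag{A.1}$$

Since $D_k\le|\xi_k|^2$ by Lemma 2.2, this gives (3.1) while $\rho_k>0$. Once $\rho_k=0$, the left side of (3.1) is $1$ and the product stops growing, so (3.1) persists.

We drop the index $k$ and write $\pm$ for $k\pm1$. Step 1 shows inductively that the iterates can be taken to be real polynomials in $A$ applied to $x_0$. With $\xi_0>0$, all inner products of iterates and $u_1$ are then real.

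The hypotheses imply $\xi\ne0$ and $r\ne0$, so $\delta>0$. Likewise $\delta_->0$ if $k\ge1$. Also $\dim\mathcal K_m(A,x)=m+1$, since otherwise this space would be invariant and contain $u_1$.

**Step 1: a Gauss rule.** Let $a_-=x_-^Hx$. Because $r\perp\mathcal K_m(A,x_-)$,

$$x_-^Hf(A)x=a_-f(\rho)\qquad(\deg f\le m+1).\tag{A.2}$$

Define

$$c=\frac{a_-^2\,\delta}{\delta+\delta_-},\qquad \mathcal L(f)=x^Hf(A)x-c\,f(\rho).$$

If $k=0$ or $m_h=0$, the vector $x_-$ is not used. In that case put $a_-=c=\beta=0$ and omit the terms involving $x_-$.

For $\deg f\le m$, (A.2) gives $a_-^2|f(\rho)|^2\le\|f(A)x\|^2$. Hence $\mathcal L(|f|^2)>0$ for every nonzero such $f$. Gauss quadrature for positive definite functionals [3, Chapter I] provides real nodes $t_0<\dots<t_m$ and weights $w_i>0$ with

$$\mathcal L(f)=\sum_{i=0}^m w_if(t_i)\qquad(\deg f\le2m+1).$$

Cauchy–Schwarz for the form $\lambda_nI-A$, together with (A.2) and $\rho_->\rho$, also gives $\mathcal L((\lambda_n-\lambda)|f|^2)\ge0$ for $\deg f\le m$. Thus $t_m\le\lambda_n$.

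For $y=f(A)x-\beta'x_-$ with $\deg f\le m$, (A.2) yields

$$y^H(A-\rho_+I)y=\mathcal L\big((\lambda-\rho_+)|f|^2\big)+(\delta+\delta_-)\Big|\beta'-\frac{\delta a_-f(\rho)}{\delta+\delta_-}\Big|^2 .$$

This form is nonnegative and vanishes at $x_+$. It follows that $t_0=\rho_+$ and, after rescaling $x_+$,

$$x_+=g(A)x-\beta x_-,\qquad g(\lambda)=\prod_{i=1}^m\frac{t_i-\lambda}{\tau_i},\qquad \tau_i=t_i-\rho_+,$$

where $\beta$ is real and $\beta a_-=c\,g(\rho)$. From now on $x_+$ has this scaling, and $\xi_+=u_1^Hx_+$.

Put $a=x^Hx_+$, $M=1-c$, $N=1-a_-^2$ and $N_+=\|x_+\|^2-a^2$. The quadrature gives $a=\mathcal L(g)=w_0$ and $\|x_+\|^2=a-c\,g(\rho)^2+\beta^2$. Hence

$$N_+-\beta^2N=a(1-a)-cM\,g(\rho)^2.\tag{A.3}$$

**Step 2: three scalar inequalities.** Since $\mathcal L(1)=M$ and $\mathcal L(\lambda)=M\rho$, the numbers $w_i\tau_i/(M\delta)$, $1\le i\le m$, sum to one. Let $\mathbb E$ denote the average with these weights, and set

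$$\Gamma=g(0)=\prod_{i=1}^m\frac{t_i}{\tau_i},\qquad \alpha=1-\delta\,\mathbb E\frac1{\tau_i},\qquad \gamma=1-\rho\,\mathbb E\frac1{t_i}.$$

Then $a=M\alpha$, so $\alpha>0$. We claim that

$$\Gamma\,\mathbb E\frac1{t_i}\ge\mathbb E\frac1{\tau_i},\qquad \Gamma\gamma\ge\alpha,\qquad \delta\Gamma^2\gamma+\rho_+g(\rho)^2\ge\rho\alpha.\tag{A.4}$$

The first inequality follows from $\Gamma\ge t_i/\tau_i$.

For the second, let $t_*=\max\{t_1,\rho\}$. Considering $t_i\ge\rho$ and $t_i<\rho$ separately gives

$$\frac{t_i-\rho}{t_i}\ge\Big(1-\frac{\rho_+}{t_*}\Big)\frac{t_i-\rho}{\tau_i}.$$

Averaging yields $\gamma\ge(1-\rho_+/t_*)\alpha\ge\alpha\tau_1/t_1\ge\alpha/\Gamma$. In particular $0<\gamma<1$.

The third follows from the second if $\delta\Gamma\ge\rho$. Otherwise put $y_i=\delta/\tau_i$ and $Y=\sum_iy_i$. Since $\delta\Gamma\ge\delta+\rho_+Y$, we have $Y<1$, and so $g(\rho)=\prod_i(1-y_i)\ge1-Y>0$. Moreover,

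$$\alpha=\mathbb E(1-y_i),\qquad\gamma=\mathbb E\Big[(1-y_i)\frac{\tau_i}{t_i}\Big],\qquad \delta\Gamma^2\frac{\tau_i}{t_i}\ge\delta+\rho_+(2Y-y_i).$$

The difference of the two sides of the third inequality is therefore at least

$$\rho_+\,\mathbb E\big[(1-y_i)(2Y-y_i-1)+(1-Y)^2\big]=\rho_+\,\mathbb E(Y-y_i)^2\ge0.$$

**Step 3: an identity for $D_+$.** Let $v=\xi x_--\xi_-x$ and $v_+=\xi_+x-\xi x_+$. Both are orthogonal to $u_1$, and the definition of $D$ gives

$$\beta^2ND=\beta^2v^H\Phi_\rho v,\qquad N_+D_+=v_+^H\Phi_{\rho_+}v_+.$$

With $f=\xi_+-\xi g$, we have $v_+=f(A)x+\beta\xi x_-$ and $\beta v=f(0)x+\beta\xi x_-$. Now use $\Phi_\rho A=A-\rho I$ on pairings with $u_1^\perp$, together with (A.2). The terms involving $x_-$ vanish, leaving

$$v_+^H\Phi_\rho v_+-\beta^2ND=\mathcal L\Big((\lambda-\rho)\frac{f^2-f(0)^2}{\lambda}\Big).$$

Here $f(t_i)=\xi_+$ for $i\ge1$, $f(t_0)=\xi_+-\xi$ and $f(0)=\xi_+-\Gamma\xi$. Also

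$$\sum_{i=0}^mw_i\Big(\frac\rho{t_i}-1\Big)=\sum_{i=0}^m w_i\Big(\frac\delta{\rho_+}-\frac{\rho\,(t_i-\rho_+)}{\rho_+t_i}\Big)=\frac{\delta M\gamma}{\rho_+}.$$

Writing $b=M\Gamma\gamma$, we obtain

$$v_+^H\Phi_\rho v_+-\beta^2ND=\frac\delta{\rho_+}\big[(b\Gamma-a)\xi^2-2(b-a)\xi\xi_+\big].$$

Combine this with $\rho\,\Phi_{\rho_+}=\rho_+\Phi_\rho+\delta I$ and $\|v_+\|^2=(\xi_+-a\xi)^2+N_+\xi^2$. The result is

$$T_+D_+=TD+(\xi_+-b\xi)^2+q\,\xi^2,\tag{A.5}$$

where

$$T_+=\frac{\rho N_+}\delta,\qquad T=\frac{\rho_+\beta^2N}{\delta},\qquad q=b(\Gamma-b)-a(1-a)+N_+ .$$

**Step 4: growth.** Since $M+c=1$,

$$b(\Gamma-b)=M^2\Gamma^2\gamma\rho\,\mathbb E\frac1{t_i}+Mc\,\Gamma^2\gamma,\qquad a(1-a)=M^2\alpha\delta\,\mathbb E\frac1{\tau_i}+Mc\,\alpha.$$

By (A.4), $\gamma<1$ and $t_i\le\lambda_n$,

$$q\ge M^2\Gamma^2\gamma\rho_+\,\mathbb E\frac1{t_i}\ge e\,b^2.\tag{A.6}$$

By (A.3), (A.4) and $b\ge a$,

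$$\begin{aligned}T+q-T_+&=M^2\rho\Big[\Gamma^2\gamma\,\mathbb E\frac1{t_i}-\alpha\,\mathbb E\frac1{\tau_i}\Big]+\frac{Mc}\delta\big[\delta\Gamma^2\gamma-\rho\alpha+\rho_+g(\rho)^2\big]\\&\ge\frac{\rho}{\lambda_n}\,b(b-a)\ \ge\ e\,(b^2-a^2).\end{aligned}\tag{A.7}$$

Let $\hat x_+=x_+/\|x_+\|$ and $w$ be orthonormal Ritz vectors on $\mathcal R([x,x_+])$, with Ritz values $\rho_+<t'\le\lambda_n$. Then $(w^Hx)^2=N_+/\|x_+\|^2$ and $\delta=(t'-\rho_+)N_+/\|x_+\|^2$. Bessel's inequality for the form $A$ gives

$$v_+^HA^\dagger v_+\ge\frac{(\hat x_+^Hv_+)^2}{\rho_+}+\frac{(w^Hv_+)^2}{t'}.$$

Since $w^Hv_+=\xi_+w^Hx$, it follows that

$$D_+\le\frac{\xi_+^2(t'-\rho_+)}{\|x_+\|^2\,t'}=\frac{\xi_+^2}{a^2+T_+},\qquad T_+\ge\frac{\rho\,\|x_+\|^2}{\lambda_n}>e\,a^2.\tag{A.8}$$

Finally, $(\xi_+-b\xi)^2+eb^2\xi^2\ge\frac e{1+e}\xi_+^2$. Insert this in (A.5), and use $\xi^2\ge D$ and (A.6)–(A.8):

$$T_+D_+\ \ge\ (T+q-eb^2)D+\frac e{1+e}\xi_+^2\ \ge\ (T_+-ea^2)D+\frac e{1+e}(a^2+T_+)D_+ .$$

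Rearranging gives $(T_+-ea^2)D_+\ge(1+e)(T_+-ea^2)D$, which is (A.1). ∎

### A.2 Proof of Theorem 3.3

Prescribing Ritz values through interlacing polynomials is classical; compare Forsythe [5] and Scott [12]. We use this device to follow three steps of the method. Vectors are left unnormalized.

**Step 1: an auxiliary matrix.** Take $L\ge12$, $0<\nu\le1/2$, $0<s\le\nu/2$ and $d\in[5.02,5.05]$. With $j$ ranging over $1\le j\le2m-4$, define

$$p(\lambda)=(\lambda-1)(\lambda-5)\prod_{j\text{ odd}}\Big(1-\frac\lambda{Lj^2}\Big),$$

$$\omega(\lambda)=\lambda(\lambda-\nu)(\lambda-2)(\lambda-4)(\lambda-d)\prod_{j\text{ even}}\Big(1-\frac\lambda{Lj^2}\Big).$$

Their degrees are $m$ and $m+3$. Let $A$ be diagonal with spectrum $\Lambda$, the zero set of $\omega$. We identify vectors with functions on $\Lambda$. Below, $L$ is sufficiently large and $\nu$ is sufficiently small, and all constants in $O(\cdot)$ and $\asymp$ are absolute.

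Write $[f]=\sum_{\mu\in\Lambda}f(\mu)/\omega'(\mu)$. If $f$ is rational, has no pole in $\Lambda$ and is $O(|\lambda|^{m+1})$ at infinity, then

$$[f]=-\sum_{\text{poles of }f}\operatorname{Res}\frac f\omega.\tag{A.9}$$

In particular, $[f]=0$ for polynomials of degree at most $m+1$. Hence, for real $y$ without zero entries,

$$\mathcal K_m(A,y)^\perp=\{\ell/(\omega'y):\ \deg\ell\le1\}.\tag{A.10}$$

The two products over $j$ are $1+O(1/L)$ on $|\lambda|\le8$. At a zero $t=Lj^2$ of $p$, the sine product gives

$$\prod_{i\le2m-4,\ i\ne j}|1-j^2/i^2|\ \ge\prod_{i\ge1,\ i\ne j}|1-j^2/i^2|=\tfrac12 .$$

Thus $|(p\omega)'(t)|\ge t^6/2^7$. If $f(t)=O(t)$ at these zeros, they contribute $O(L^{-5})$ in total to $[f/p]$. For $f=1$ and $f=\lambda$, we obtain

$$[f/p]=-\frac{f(1)}{12(d-1)}+\frac{f(5)}{300(d-5)}+O(\nu+1/L).$$

Consequently $[1/p]\asymp1$, and

$$z:=\frac{[\lambda/p]}{[1/p]}=\frac{5(6-d)}{31-6d}+O(\nu+1/L)\in[5.5,7].\tag{A.11}$$

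Note that $z$ does not depend on $s$.

We also need a fact about hyperplanes. Let $h$ be real with $h(0)h(\nu)\ne0$. The function $\phi_h(t)=\sum_\mu h(\mu)^2/(\mu-t)$ has a unique zero $\rho'$ in $(0,\nu)$. The vector $h/(\lambda-\rho')$ is a Ritz vector on $h^\perp$. By interlacing, $\rho'$ is the smallest Ritz value there and is simple. Every term of $\phi_h$ increases on $(0,\nu)$, so

$$\frac t{\rho'}-1\le\frac{t\,\phi_h(t)}{h(0)^2}\qquad(\rho'\le t<\nu).\tag{A.12}$$

**Step 2: the first two iterates.** Define $x_0>0$ by

$$x_0^2=\frac{\lambda-3}{(\lambda-s)\,p\,\omega'}.$$

The right side is positive on $\Lambda$, because the zeros of $(\lambda-s)(\lambda-3)p$ strictly interlace $\Lambda$ and $x_0(0)^2=3/(40d\nu s)$.

For $\deg f\le m$, the inner product of $fx_0$ and $(\lambda-s)px_0$ is $[(\lambda-3)f]=0$. The Ritz values on $S_0$ are therefore the zeros of $(\lambda-s)p$. Thus $\rho_1=s$ and $x_1=px_0$.

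By (A.10) and (A.11), $S_1=\mathcal K_m(A,x_1)+\mathcal R(x_0)$ is the hyperplane with normal

$$h_2=\frac{\lambda-z}{\omega'x_1}=\frac{(\lambda-z)(\lambda-s)}{\lambda-3}\,x_0 .$$

Hence $x_2=h_2/(\lambda-\rho_2)$, and $0<\rho_2<s$ by Lemma 2.1. Neither $x_1$ nor $x_2$ has a zero entry.

By (A.9) and the residue bounds in Step 1,

$$\|x_0\|^2(\rho_0-s)=\Big[\frac{\lambda-3}p\Big]=O(1),\qquad \phi_{h_2}(s)=\Big[\frac{(\lambda-z)^2}{(\lambda-3)p}\Big]=O(1).$$

Since $x_0(0)^2\asymp1/(\nu s)$ and $h_2(0)^2\asymp s/\nu$, inequality (A.12) gives

$$\rho_0=s\,(1+O(\nu)),\qquad\rho_2=s\,(1+O(\nu)).\tag{A.13}$$

**Step 3: loss of rank.** We have $x_0=Rx_2$ and $x_1=pRx_2$, where

$$R=\frac{(\lambda-3)(\lambda-\rho_2)}{(\lambda-z)(\lambda-s)}=1+\frac{c_z}{\lambda-z}+\frac{c_s}{\lambda-s},\qquad c_z\asymp1,\quad c_s\asymp s-\rho_2>0.$$

Put $y_t=x_2/(\lambda-t)$. The vectors $x_2,\dots,A^mx_2,y_z,y_s$ form a basis: after multiplication by $(\lambda-z)(\lambda-s)$, they span $\mathcal K_{m+2}(A,x_2)$. Modulo $\mathcal K_m(A,x_2)$,

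$$x_0\equiv c_zy_z+c_sy_s,\qquad x_1\equiv c_zp(z)y_z+c_sp(s)y_s.$$

Thus the square matrix $Z$ with columns $x_2,\dots,A^mx_2,x_0,x_1$ has rank at least $m+2$, and

$$\det Z=\big(p(s)-p(z)\big)\cdot(\text{a nonvanishing continuous function of }s).\tag{A.14}$$

Now $p(z)-p(s)=z(z-6)+O(\nu+1/L)$. By (A.11), this is negative at $d=5.02$ and positive at $d=5.05$. Fix $L$ as a large absolute constant. Given $\nu$ and $s$, **choose $d$ so that $p(z)=p(s)$**.

Then $S_2=\mathcal K_m(A,x_2)+\mathcal R(x_0)$ is a hyperplane. By (A.10), its normal is $h_3=\ell/(\omega'x_2)$, where $\deg\ell\le1$ and $[\ell R]=0$. By (A.9), this condition reads

$$\frac{c_z\ell(z)}{\omega(z)}+\frac{c_s\ell(s)}{\omega(s)}=0.$$

Normalize $\ell(s)=1$. We have $|\omega(z)|\asymp1$, $|\omega(s)|\asymp\nu s$ and $c_s=O(\nu s)$ by (A.13). Hence $\ell(z)=O(1)$ and $\ell(\lambda)=1+O(|\lambda-s|)$. In particular, $h_3(0)h_3(\nu)\ne0$, so $\rho_3>0$.

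Furthermore,

$$h_3^2=\frac{\ell^2p\,(\lambda-3)(\lambda-\rho_2)^2}{(\lambda-z)^2(\lambda-s)\,\omega'},\qquad \phi_{h_3}(\rho_2)=\Big[\frac{\ell^2p\,(\lambda-3)(\lambda-\rho_2)}{(\lambda-z)^2(\lambda-s)}\Big].$$

Thus $h_3(0)^2\asymp s/\nu$, and (A.9) applies to the last bracket. The residue at $s$ is $O((s-\rho_2)/|\omega(s)|)=O(1)$. The residue at $z$ is $O(1)$, by integration over $|\lambda-z|=1/4$. Inequality (A.12) now gives

$$\rho_3=s\,(1+O(\nu)).\tag{A.15}$$

**Step 4: the additional eigenvalue.** Write $x_j=p_j(A)x_0$, using the polynomials produced by the iteration. Then $p_0=1$ and $p_1=p$. Also $\deg p_2>m$, because $\rho_2<\rho_1$ implies $x_2\notin S_0$.

The polynomials $p_2,\lambda p_2,\dots,\lambda^mp_2,p_0,p_1$ therefore have distinct degrees. A unit null vector of $Z$, unique up to sign, combines them into a nonzero polynomial $F$. Choose

$$\lambda_*\in((1-\nu)\rho_3,\rho_3)\qquad\text{with}\quad F(\lambda_*)\ne0.$$

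Let $\hat A=A\oplus(\lambda_*)$, with new eigenvector $u_*$. Its two smallest eigenvalues are $0$ and $\lambda_*$.

Keep $A$ and $p$ fixed. Start the iteration for $\hat A$ from $\hat x_0=(x_0(s'),\zeta)$, where $x_0(s')$ is the vector of Step 2 with $s'$ in place of $s$. At $(s',\zeta)=(s,0)$, the vectors spanning $S_0$ are independent, as are those spanning $S_1$, and the smallest Ritz values are simple. Near this point, therefore, $\hat x_j=\hat p_j(\hat A)\hat x_0$ for $j\le2$, with coefficients that depend continuously on $(s',\zeta)$.

Let $Z(s',\zeta)$ consist of the first $m+3$ rows of the matrix with columns $\hat x_2,\dots,\hat A^m\hat x_2,\hat x_0,\hat x_1$. The polynomial $p$ is strictly decreasing on $(0,1)$, and $z$ is independent of $s'$. By (A.14), $\det Z(s',0)$ changes sign at $s'=s$. The intermediate value theorem gives, for every small $\zeta>0$, a value $s'(\zeta)$ with

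$$\det Z(s'(\zeta),\zeta)=0,\qquad s'(\zeta)\to s\quad(\zeta\to0).$$

For small $\zeta$ this matrix has rank exactly $m+2$. Its unit null vector converges, up to sign, to that of $Z$, and its column space $H_\zeta$ converges to $S_2$.

Apply the null vector to the full columns. The result is $\zeta F_\zeta(\lambda_*)u_*$, where $F_\zeta\to\pm F$, so it is a nonzero multiple of $u_*$. Hence the third search subspace is

$$\hat S_2=H_\zeta\oplus\mathcal R(u_*).$$

The smallest Ritz value on $H_\zeta$ tends to $\rho_3>\lambda_*$. For small $\zeta$, the unique minimizing direction in $\hat S_2$ is therefore $u_*$.

This holds for every $m_h\ge2$. All later search subspaces contain $u_*$ and lie in $\hat S_2$, so $\hat x_k=u_*$ for all $k\ge3$. The $m+3$ vectors spanning $\hat S_2$ are independent and $\lambda_*$ is a simple Ritz value, which proves the continuity statement.

**Step 5: the parameters.** Take $\nu=c_0\epsilon$, with a small absolute constant $c_0$, and $s=\nu\vartheta^2/8$. By (A.13) and (A.15),

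$$\lambda_*\ge s/2,\qquad\rho_0\le2s,\qquad\rho_0-\lambda_*<\epsilon\rho_0 .$$

The auxiliary matrix has second eigenvalue $\nu$, so $\sin^2\theta_0\le\rho_0/\nu\le\vartheta^2/4$, and hence $\theta_0<\vartheta$. Both strict inequalities persist for small $\zeta$, which gives (3.3). Finally, $\max\Lambda\le4Lm^2$, so

$$\kappa\le\frac{8Lm^2}{s}=\frac{64L}{c_0}\,\frac{m^2}{\epsilon\vartheta^2}.\qquad∎$$

### A.3 Proof of Theorem 3.4

Shift so that $\lambda_1=0$, and assume $\rho_0\ge\lambda_2$, since otherwise there is nothing to prove. Put $J=2m+1$. We use the classical polynomial of degree $m$ given by

$$f(\lambda_n\sin^2\psi)=\frac{\sin J\psi}{J\sin\psi}.$$

We claim that

$$f(\lambda)^2\le\frac1{1+B\lambda}\quad\text{on }[0,\lambda_n],\qquad B=\frac{J^2-1}{3\lambda_n}>\frac{4m^2}{3\lambda_n}.\tag{A.16}$$

The zeros of $f$ are real, and the smallest is $t_1=\lambda_n\sin^2(\pi/J)\ge4\lambda_n/J^2$. Since $f(0)=1$ and $f'(0)=-B/2$, the product formula for $f$ gives $f^2\le\exp(-B\lambda)$ on $[0,t_1]$. On $[t_1,\lambda_n]$, we have

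$$f^2\le\frac{\lambda_n}{J^2\lambda},\qquad \frac{J^2\lambda}{\lambda_n}\ge1+\frac{3J^2\lambda}{4\lambda_n}\ge1+B\lambda .$$

This proves (A.16).

Let $w_j=|u_j^Hx_0|^2$ and

$$E=\sum_{j\ge2}w_j(\lambda_j-\lambda_2)=\rho_0-\lambda_2\sin^2\theta_0\ \ge\ \rho_0\cos^2\theta_0 .$$

By (A.16) and Jensen's inequality for the concave function $t/(1+Bt)$,

$$\sum_jw_j(\lambda_j-\lambda_2)f(\lambda_j)^2\le-\lambda_2\cos^2\theta_0+\frac E{1+BE/\sin^2\theta_0}.$$

The right side is negative exactly when $\rho_0-\lambda_2<B\lambda_2E\cot^2\theta_0$. It therefore suffices that

$$\frac{\rho_0-\lambda_2}{\rho_0}\cdot\frac{\sin^2\theta_0}{\cos^4\theta_0}<B\lambda_2 .$$

Under (3.3), the left side is at most $\frac{16}9\epsilon\vartheta^2$. By hypothesis this is at most $4m^2/(3\kappa)$, which is less than $B\lambda_2$. Hence $\rho_1\le\rho(f(A)x_0)<\lambda_2$, and Lemma 2.1 gives $\rho_k\to\lambda_1$. ∎
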